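# The Gaussian-Kernel SVM Path: Tight Superpolynomial Smoothed Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularization path of a support vector machine (SVM) is short in experiments but can be exponentially long. For the Lasso, smoothed analysis explains the same discrepancy, and a similar explanation has been anticipated for SVMs. We settle this question for the offset-free SVM with the Gaussian kernel. Let $n$ inputs in a fixed dimension $d\ge2$ be perturbed by Gaussian noise of standard deviation $\sigma$, measured in kernel bandwidths. For $e^{-\sqrt n}\le\sigma\le c/\sqrt{\log n}$, we prove that the smoothed number of distinct support vector sets along the path is $(n/\sigma)^{\Theta(n^{1/d})}$. The lower bound also applies to the number of linear pieces, and holds in expectation even under noise of constant size. It comes from making the dual variables simulate a deep ReLU network, on which input noise acts only multiplicatively. The upper bound holds in every dimension and is polynomial when $d=n^{\Omega(1)}$. It combines a count of shattered sets with a degree bound from cubature theory.

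**Keywords.** Support Vector Machines, Regularization Paths, Smoothed Analysis, Gaussian Kernel.

## 1 Introduction

Kernel classifiers are commonly trained by balancing the hinge loss against a Hilbert space norm. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa(x,x')=e^{-\|x-x'\|^2/2}$ on $\mathbb R^d$. For inputs $x_j\in\mathbb R^d$, labels $y_j\in\{\pm1\}$ and a parameter $C>0$, the classifier is

$$
f_C=\operatorname*{argmin}_{f\in\mathcal H}\Big\{\frac12\|f\|^2+C\sum_{j=1}^n w_j\,[1-y_jf(x_j)]_+\Big\}.\tag{P}
$$

With example weights $w_j=1$, this is the offset-free SVM that is standard in learning theory (Steinwart and Christmann, 2008). The *regularization path* $C\mapsto f_C$ is piecewise linear, and path-following methods compute all of it in order to select $C$. Their cost depends on how often the support vectors change.

Hastie et al. (2004) conjectured from experiments that SVM paths have linear complexity. Gärtner, Jaggi and Maria (2012) refuted this with a linear-kernel instance having exponentially many pieces and support vector sets. Their instance is finely tuned, which leaves open whether long paths survive noise in the data.

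**Smoothed Analysis of Regularization Paths.** The work nearest to ours is that of Li and Singer (2018), in the framework of Spielman and Teng (2004). They proved that the Lasso path, although exponential in the worst case (Mairal and Yu, 2012), has polynomial length after a Gaussian perturbation of a design with at least as many rows as columns. Sharma (2026) recently gave a stronger bound, in expectation. Li and Singer anticipated that their approach would extend to SVMs.

Both analyses use independent noise in every entry of the matrix that defines the problem. A kernel machine has far less randomness. Its $n\times n$ Gram matrix is a function of $nd$ noisy numbers, and an entry that is tiny before the perturbation stays tiny after it.

**The Gaussian Kernel.** We show that this difference changes the answer. The smoothed complexity is governed by

$$
k(n,d)=\min\Big\{k\in\mathbb N:\binom{k+d}{d}>n\Big\},
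$$

the least degree at which a nonzero polynomial can be made to vanish on any $n$ points. It is at most $(nd/\sigma)^{O(k(n,d))}$, and this is tight in every fixed dimension $d\ge2$.

**Related Works.** Several known ideas enter our proofs. Repeated folding gives ReLU networks exponentially many pieces (Telgarsky, 2016), and we count these with the covering argument of Li and Yorke (1975), applied to networks by Chatziafratis et al. (2020). Belkin, Ma and Mandal (2018) showed that fitting noisy labels with a Gaussian kernel requires a norm exponential in $n^{1/d}$, and we use a version of this effect to drive our network. Our upper bound cuts the parameter range into short intervals and compares with leave-out solutions, as Li and Singer (2018) do. It also uses a quantitative form of the classical lower bound on the size of a cubature formula (Stroud, 1971).

**Contributions.** We prove the following.

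1. In every fixed dimension $d\ge2$, there are instances whose perturbed path has $(n/\sigma)^{\Omega(n^{1/d})}$ support vector sets and linear pieces.
2. For every instance, the number of support vector sets obeys a matching upper bound, which is polynomial in high dimension.
3. The number of linear pieces obeys an upper bound of the same form if the example weights are perturbed too.

**Structure.** Section 2 fixes the model. Section 3 presents the construction and the two bounds, with proof ideas. Section 4 draws algorithmic consequences, and Section 5 compares with linear models. The appendices contain the complete proofs.

## 2 Assumptions and Preliminaries

We describe the noise model in Section 2.1, the complexity measures in Section 2.2, and the facts we need about $\mathcal H$ in Section 2.3.

### 2.1 Problem Assumptions

**Assumption 1 (Smoothed Model).** Let $0<\sigma\le1$. We assume that

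- the nominal inputs $\bar x_j\in\mathbb R^d$ and the labels are arbitrary and fixed;
- the inputs $x_j\sim\mathcal N(\bar x_j,\sigma^2I)$ are independent; and
- the weights $w_j\in[1,2]$ are i.i.d. and independent of the inputs.

The main case is $w_j\equiv1$. Random weights are needed only in Theorem 5(b). Other bandwidths reduce to ours by rescaling the inputs.

### 2.2 Path Complexity

Write $\phi(x)=\kappa(x,\cdot)$ and $Q_{ij}=y_iy_j\kappa(x_i,x_j)$. The inputs are almost surely distinct, so the least eigenvalue $\lambda$ of $Q$ is positive. By duality, $f_C=\sum_jy_j\alpha_j\phi(x_j)$, where $\alpha=\alpha(C)$ is the unique solution of

$$
\min\Big\{\tfrac12\alpha^TQ\alpha-\textstyle\sum_j\alpha_j:\ 0\le\alpha_j\le Cw_j\Big\}.\tag{D}
$$

Since $Q_{jj}=1$, optimality in coordinate $j$ reads

$$
\alpha_j=\min\Big\{Cw_j,\ \Big[1-\sum_{i\ne j}Q_{ji}\alpha_i\Big]_+\Big\}.\tag{1}
$$

We call $j$ *capped* if $\alpha_j=Cw_j$. The following measures are those of Gärtner et al. (2012).

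**Definition 2 (Path Complexity).** We denote by $S$ the number of distinct support vector sets $\{j:\alpha_j(C)>0\}$ over $C>0$, and by $N$ the number of linear pieces of $C\mapsto\alpha(C)$.

**Definition 3 (Smoothed Complexity).** We denote by $\operatorname{SC}(n,d,\sigma)$ the least $s$ such that $\mathbb P(S\le s)\ge0.9$ for every nominal instance with at most $n$ points and unit weights.

### 2.3 The Gaussian Hilbert Space

Fix a center $x_0$ and write $u=x-x_0$. The functions $e^{-\|u\|^2/2}u^\tau/\sqrt{\tau!}$, indexed by $\tau\in\mathbb Z_{\ge0}^d$, form an orthonormal basis of $\mathcal H$ (Steinwart, Hush and Scovel, 2006). Let $\Pi_J$ be the projection onto those with $|\tau|\le J$. Then $\|\Pi_J\phi(x)\|^2$ is the probability that a Poisson variable of mean $\|u\|^2$ is at most $J$. Hence, for $\theta\in(0,1)$,

$$
\|\Pi_J\phi(x)\|^2\le\theta^{-J}e^{-(1-\theta)\|u\|^2},\qquad
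\|\phi(x)-\Pi_J\phi(x)\|^2\le\frac{\|u\|^{2J+2}}{(J+1)!}.\tag{2}
$$

**Notation.** For a set $A$ of examples, $P_A$ is the projection onto $\operatorname{span}\{\phi(x_j):j\in A\}$. For a polynomial $p$, $|p|_{\max}$ is the largest absolute value of its coefficients.

## 3 Smoothed Path Complexity: Lower and Upper Bounds

When no example is capped, Equation (1) describes a ReLU network in which opposite labels excite each other and equal labels inhibit each other. The following instance uses this. It lies in the plane of the first two coordinates, and its parameters are chosen in Appendix C.

**Construction (Folding Instance).** Let $H=\sqrt{D^2-\log2}$, $u_A=(-1,1)/\sqrt2$ and $u_B=(-1,-1)/\sqrt2$.

*Chain.* For each stage $l=0,\dots,L-1$, place seven points as below. Point $j$ has abscissa $t_jD$, and its label is $(-1)^l$ times the listed sign.

| Point | $a_l$ | $b_l$ | $s_l$ | $a_l'$ | $b_l'$ | $a_l''$ | $b_l''$ |
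|---|---|---|---|---|---|---|---|
| $t_j-6l$ | $0$ | $0$ | $1$ | $2$ | $2$ | $4$ | $4$ |
| Ordinate | $H$ | $-H$ | $0$ | $H$ | $-H$ | $H$ | $-H-\sqrt{\log3}$ |
| Sign | $+$ | $-$ | $-$ | $-$ | $+$ | $+$ | $-$ |

*Relays.* Place $a_*$ at $\bar x_{a_0}+R_Au_A$ with label $-1$, and $b_*$ at $\bar x_{b_0}+R_Bu_B$ with label $+1$.

*Clusters.* Cluster $A$ consists of $10\binom{qK+d}{d}$ copies of $\bar x_{a_0}+2R_Au_A$. Cluster $B$ consists of $10\binom{K+d}{d}$ copies of $\bar x_{b_0}+2R_Bu_B$. In each cluster, half of the copies carry each label.

### 3.1 Lower Bound

**Theorem 4 (Superpolynomial Paths Survive Noise).** For every $d\ge2$ there are $c,n_0>0$ with the following property. Let $n\ge n_0$ and $e^{-\sqrt n}\le\sigma\le c$. Then there is a nominal instance with at most $n$ points for which, under the Smoothed Model Assumption 1,

$$
\mathbb E[S]\ge(n/\sigma)^{c\,n^{1/d}}.
$$

If also $\sigma\le c/\sqrt{\log n}$, then $S\ge(n/\sigma)^{c\,n^{1/d}}$ with probability at least $1/5$. Both statements hold for $N$ as well.

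*Proof Idea.* Appendix C proves this in three steps.

1. Noise turns each cluster into a small cloud with random labels. Fitting it takes a function of norm $(K/\sigma)^{\Omega(K)}$, where $K\asymp n^{1/d}$ (Lemma 12).
2. Multipliers decay geometrically along the chain, so Equation (1) is nearly feed-forward. Each stage folds the ratio $\alpha_{a_l}/\alpha_{b_l}$, and moving its points changes the folding map only slightly. If the first ratio sweeps a fixed interval, the points $s_l$ display $2^{L/2}$ patterns (Lemma 13).
3. The relays pass the two large signals to $a_0$ and $b_0$. The signal from $B$ becomes constant in $C$ while the signal from $A$ still grows, which produces the sweep. The signals dominate the constant in Equation (1) for $L\asymp K\log(K/\sigma)$ stages. ∎

### 3.2 Upper Bound

**Theorem 5 (Smoothed Upper Bound).** Let the Smoothed Model Assumption 1 hold. For $\delta\in(0,1)$, set $k=k(n,d)$ and $\Gamma=100nd/(\sigma\delta)$. Each of the following holds with probability at least $1-\delta$.

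(a) $S\le\Gamma^{90k}$.

(b) $N\le\Gamma^{126k}$, provided the weights have a density bounded by $1/\sigma$.

*Proof Idea.* The Gram matrix is conditioned well enough that the path ends by $C=\Gamma^{16k}$ (Lemma 11). We cut this range into short intervals and bound the number of support vector sets on each by the number of sets they shatter. A shattered set $Z$ is disjoint from some support vector set. All its points therefore lie near the margin of a classifier trained without $Z$, and these events are conditionally independent. Each is unlikely, because a sum of $n$ Gaussians cannot match a nonzero constant to order $2k$ (Lemma 14). Appendix D gives the details. ∎

Since $k(n,d)\le\lceil dn^{1/d}\rceil$, the two theorems match.

**Corollary 6 (Tight Smoothed Complexity).** For fixed $d\ge2$, large $n$, and $e^{-\sqrt n}\le\sigma\le c/\sqrt{\log n}$,

$$
\operatorname{SC}(n,d,\sigma)=(n/\sigma)^{\Theta(n^{1/d})}.
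$$

For $d\ge1+\log_2n$ we have $k(n,d)\le1+\log_2n$, so Theorem 5 is quasi-polynomial. For $d\ge n^a$ with fixed $a>0$, the degree $k(n,d)$ is bounded and the theorem is polynomial.

## 4 Algorithmic Considerations

Theorem 4 bounds the size of the path itself. No method that lists the entire exact path can therefore run in smoothed polynomial time, and jittering the inputs does not guard against long paths.

The pieces we construct occur at large $C$. The proof shows that $C_{\max}^{\Omega(1)}$ pieces can appear below $C_{\max}$ with only $\operatorname{polylog}(C_{\max})$ examples. Following the path up to $C_{\max}$ thus cannot cost a polynomial in $n$, $1/\sigma$ and $\log C_{\max}$. Approximate paths (Giesen, Jaggi and Laue, 2012) are not subject to this bound.

## 5 Comparison to Linear Models

The table sets our bounds beside earlier ones. In the Lasso rows, $n\ge d$, the nominal design has operator norm at most one, and each entry receives noise of variance $\sigma^2/n$.

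| Model | Guarantee | Path complexity |
|---|---|---|
| Linear SVM (Gärtner et al., 2012) | Worst case | $\Omega(2^{n/2})$ |
| Lasso (Li and Singer, 2018) | Probability $1-\delta$ | $O(n^{1.1}(d/(\delta\sigma))^6)$ |
| Lasso (Sharma, 2026, Theorem 5.9) | Expectation | $\tilde O(nd^{5/2}/\sigma^2)$ |
| Gaussian SVM, fixed $d\ge2$ | Definition 3 | $(n/\sigma)^{\Theta(n^{1/d})}$ |
| Gaussian SVM, $d=n^{\Omega(1)}$ | Definition 3 | $(nd/\sigma)^{O(1)}$ |

In a linear model, noise moves each prediction by an amount proportional to the norm of the whole predictor, which erases structure at much finer scales. With a Gaussian kernel, the movement depends only on the behavior of the predictor near the perturbed point. Different regions can then operate at exponentially different scales.

## 6 Conclusion

We determined the smoothed number of support vector sets on the Gaussian-kernel SVM path, up to a constant in the exponent, in every fixed dimension $d\ge2$. Input noise does not make this number polynomial in fixed dimension, but it does when $d=n^{\Omega(1)}$.

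**Future Work.** Three cases are outside our results. An unregularized offset couples all examples at a common scale, and neither proof covers it. The lower b ound needs a plane, so $d=1$ remains open. Finally, we do not know whether the upper bound on $N$ holds without perturbing the weights.

## A Preliminary Results

**Lemma 7 (Counting).**

(a) (Pajor, 1985.) A family $\mathcal F$ of subsets of a finite set shatters at least $|\mathcal F|$ sets. Here $Z$ is *shattered* if every subset of $Z$ equals $F\cap Z$ for some $F\in\mathcal F$.

(b) (Cover, 1965.) A $v$-dimensional space of functions realizes at most $(em/v)^v$ strict sign patterns on $m\ge v$ points.

**Lemma 8 (Remez Inequality; Brudnyi and Ganzburg, 1973).** Let $E$ be a subset of positive volume of a convex body $V\subset\mathbb R^d$, and let $\deg p\le J$. Then $\sup_V|p|\le(4d|V|/|E|)^J\sup_E|p|$.

## B Auxiliary Results

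**Lemma 9 (Path Properties).** Let $U$ be the number of distinct capped sets along the path.

(a) $\|f_C-f_{C'}\|\le2n|C-C'|$. This remains true if some upper bounds in (D) are removed.

(b) $S\le2N$ and $N\le SU$.

(c) For $C\ge n/\lambda$, $f_C$ equals the hard-margin solution $f_\infty$, and $\|f_\infty\|^2\le n/\lambda$. No example is capped for $C>n/\lambda$.

(d) For a set $A$ of examples, let $g=\sum_{j\in A}y_j\alpha_j(C)\phi(x_j)$, and let $g^0$ solve (P) on $A$ alone. Then $\|g-g^0\|\le\|P_A(f_C-g)\|$.

*Proof.* (a) Removing an upper bound replaces a hinge term by a constraint that does not depend on $C$. The remaining weighted loss is $2n$-Lipschitz. Adding the strong convexity inequalities at the two minimizers gives $\|f_C-f_{C'}\|^2\le2n|C-C'|\,\|f_C-f_{C'}\|$.

(b) If two parameters share their support vector set and their capped set, convex combinations of their solutions satisfy the optimality conditions in between. This gives $N\le SU$. A nonnegative affine function has constant support in the interior of an interval, which gives $S\le2N$.

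(c) Without upper bounds, the solution of (D) satisfies $\lambda\|\alpha\|^2\le\alpha^TQ\alpha=\sum_j\alpha_j\le\sqrt n\|\alpha\|$. So $\|\alpha\|\le\sqrt n/\lambda$ and $\alpha^TQ\alpha\le n/\lambda$.

(d) Put $h=f_C-g$. The multipliers of $A$ minimize $\frac12\|g\|^2+\langle g,h\rangle-\sum_{j\in A}\alpha_j$ over their box, and those of $g^0$ do so with $h=0$. Adding the two variational inequalities gives $\|g-g^0\|^2\le\langle P_Ah,g^0-g\rangle$. ∎

**Lemma 10 (Small Values of Polynomials).** Let $p\ne0$ have degree at most $J\ge1$, and let $V$ be uniform on $[-1,1]^d$. Then

$$
\mathbb P\big(|p(V)|\le(\theta/(20d))^J|p|_{\max}\big)\le\theta.
$$

*Proof.* Normalize $\sup_{[-1,1]^d}|p|=1$, and take $a,b\in[-1,1]^d$. The polynomial $t\mapsto p((a+tb)/2)$ is bounded by one on $[-1,1]$. By Bernstein's ellipse inequality, its modulus at $t=\mathrm i$ is at most $(1+\sqrt2)^J$. Cauchy's estimate on the polydisc of radius $1/2$ gives $|p|_{\max}\le5^J$. Now apply the Remez Inequality 8 to the sublevel set. ∎

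To pass from cubes to Gaussians, let $\Gamma\ge100nd/\sigma$ and $x\sim\mathcal N(\bar x,\sigma^2I)$. The laws of $x$ and $x+\Gamma^{-4}V$ are within $\sqrt d\,\Gamma^{-4}/\sigma\le1/\Gamma$ in total variation. For every measurable $E$, therefore,

$$
\mathbb P(x\in E)\le\Gamma^{-1}+\sup_{x_0}\mathbb P(x_0+\Gamma^{-4}V\in E).\tag{3}
$$

For $k=k(n,d)$ we also use $k!\binom{k+d}{d}\le(k+d)^k$, and $2(k+d)\le\Gamma$, which holds because $k\le n$.

**Lemma 11 (Conditioning).** Let $\Gamma\ge100nd/\sigma$ and $k=k(n,d)$. With probability at least $1-2n/\Gamma$, we have $n/\lambda\le\Gamma^{16k}$.

*Proof.* Condition on all inputs but $x_j$, and let $\Delta_j(x)$ be the distance from $\phi(x)$ to the span of their kernel functions. Fix $x_0$ and write $u=x-x_0$. Counting dimensions gives a unit function $e^{-\|u\|^2/2}p(u)$ orthogonal to that span, with $\deg p\le k$. Its absolute value is a lower bound for $\Delta_j$.

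Having unit norm forces $|p|_{\max}\ge(k+d)^{-k/2}$, so $p(\Gamma^{-4}\,\cdot)$ has a coefficient of size at least $\Gamma^{-9k/2}$. Lemma 10 with $\theta=1/\Gamma$ and Equation (3) give $\mathbb P(\Delta_j(x_j)<\Gamma^{-7k})\le2/\Gamma$. Finally, $1/\lambda\le\operatorname{tr}Q^{-1}=\sum_j\Delta_j(x_j)^{-2}$. ∎

## C Lower Bound – Proof of Theorem 4

Fix $d\ge2$ and set

$$
\Lambda=K\log(K/\sigma).
$$

Asymptotic notation refers to $K\to\infty$, uniformly in $\sigma\le1$. Any polynomial in $\Lambda$ is $e^{o(\Lambda)}$.

### C.1 The Clusters

**Lemma 12 (Cluster Estimates).** There is an integer $\gamma=\gamma(d)\ge1$ with the following property. Fix integers $q,M\ge1$ and a real $r>0$. Consider alone a cluster $A$ of $m=10\binom{qK+d}{d}$ examples, all with nominal input $0$ and half with each label. With probability $1-o(1)$, all its inputs have norm at most $\sigma\log K$, and

(a) $m/\lambda\le e^{\gamma q\Lambda}$;

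(b) its hard-margin solution has norm greater than $e^{q\Lambda/3}$;

(c) $\|P_A\phi(x)\|\le\exp(-\min\{\|x\|^2/2,M\Lambda\}+o(\Lambda))$ for all $x$.

Next, let $g$ be either the hard-margin solution or the first solution on the path with a prescribed norm $\nu\le e^{q\Lambda/3}$, taking $g=0$ if there is none. Then

(d) there is a deterministic $R$, with $r\Lambda\le R^2\le1.2r\Lambda$, such that for $\|\bar x\|=R$, an independent $x\sim\mathcal N(\bar x,\sigma^2I)$, and either sign $y$,

$$
\mathbb P\big(-y\,g(x)>\|g\|e^{-R^2/2-o(\Lambda)}\big)\ge\tfrac12-o(1).
$$

*Proof.* The bound on the inputs follows from Gaussian tails, as $m$ is polynomial in $K$. Given this bound, Equation (2) yields, for large $K$, all $J\ge K$ and all $j\in A$,

$$
\|\phi(x_j)-\Pi_J\phi(x_j)\|<(\sigma/K)^{J/3}=e^{-\Lambda J/(3K)}.\tag{4}
$$

**Part (a).** Apply the Conditioning Lemma 11 with $\Gamma=100mdK/\sigma$. Here $k(m,d)=O_d(qK)$, and $\log\Gamma\le(d+2)\log(K/\sigma)$ for large $K$.

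**Part (b).** Suppose $\|f\|\le e^{q\Lambda/3}$ and $y_jf(x_j)\ge1$ for all $j$. By (4), $\Pi_{qK}f$ classifies the cluster correctly, so a polynomial of degree at most $qK$ separates the labels. Given the unordered inputs, the labeling is uniform over $\binom m{m/2}$ possibilities. By Lemma 7(b), at most $(10e)^{m/10}$ of them are separable, which is a vanishing fraction.

**Part (c).** Let $J=3(M+\gamma q)K$. Any $f=\sum_{j\in A}c_j\phi(x_j)$ has $\|c\|_1\le\sqrt{m/\lambda}\,\|f\|$. By (a) and (4),

$$
\|f-\Pi_Jf\|\le e^{-M\Lambda}\|f\|.\tag{5}
$$

Thus $\|P_A\phi(x)\|\le\|\Pi_J\phi(x)\|+e^{-M\Lambda}$. Apply (2) with $\theta=K/\Lambda$, for which $\theta=o(1)$ and $J\log(1/\theta)=o(\Lambda)$.

**Part (d).** We may increase $M$ so that $M>r$. Write $\Pi_Jg=e^{-\|x\|^2/2}p(x)$, with $p=\sum_\tau c_\tau x^\tau$. By (5), $\sum_\tau\tau!\,c_\tau^2\ge\|g\|^2/4$. Put $R_0=2\sqrt{r\Lambda}$. For large $K$ we have $R_0^2\ge J$, hence $R_0^{|\tau|}\ge\sqrt{\tau!}$, and so

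$$
|p(R_0\,\cdot)|_{\max}\ge\|g\|e^{-o(\Lambda)}.
$$

Lemma 10 with $\theta=K/\Lambda$ now gives $|p|\ge\|g\|e^{-o(\Lambda)}$ on all but an $o(1)$ fraction of $[-R_0,R_0]^d$.

The shell $\{r\Lambda\le\|\bar x\|^2\le1.2r\Lambda\}$ occupies a constant fraction of this cube, and stays inside it under any shift of length at most $\log K$. Draw $\bar x$ uniformly from the shell. Using (5) again, with probability $1-o(1)$,

$$
|g(x)|>\|g\|e^{-\|\bar x\|^2/2-o(\Lambda)}.
$$

By averaging, the same holds for some fixed $\bar x$. The law of $g$ is invariant under rotations, so only $R=\|\bar x\|$ matters. Exchanging the two label classes shows that $g$ and $-g$ have the same law, so both signs of $g(x)$ are equally likely. ∎

### C.2 The Chain

Fix a scale $\zeta>0$, and let $h$ be the part of $f_C$ contributed by examples outside the chain. For chain points $i\neq j$, define

$$
z_j=\frac{e^{D^2t_j}\alpha_j}{\zeta},\qquad
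e_j=\frac{e^{D^2t_j}(1-y_jh(x_j))}{\zeta},\qquad
W_{ji}=-Q_{ji}e^{D^2(t_j-t_i)}.
$$

If no chain point is capped, Equation (1) becomes $z_j=[e_j+\sum_{i\ne j}W_{ji}z_i]_+$.

**Lemma 13 (Robust Folding).** There are absolute constants $\varepsilon,D_0>0$ such that the following holds for $D\ge D_0$ and all $L$. Let every chain point lie within $D^{-2}$ of its nominal position. Suppose that, on a compact interval of values of $C$,

- no chain point is capped;
- a continuous function $\xi$ with values in $[0,3]$ runs from at most $1/10$ to $3$; and
- $|e_j-\iota_j|\le\varepsilon6^{-t_j}$, where $\iota_{a_0}=\xi$, $\iota_{b_0}=1$, and $\iota_j=0$ otherwise.

Then at least $2^{L/2}$ support vector sets occur on this interval.

*Proof.* We identify the dominant weights in Part 1, control the errors in Part 2, and count patterns in Part 3.

**Part 1. Dominant Weights.** Assign heights $1,0,-1$ to the points of type $a,s,b$. For distinct $i,j$, let $\Delta=t_j-t_i$, and let $v$ be their difference in height. Then

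$$
|W_{ji}|=\exp\Big(-\tfrac{D^2}2\big((\Delta-1)^2+v^2-1\big)+O\big(D(|\Delta|+1)\big)\Big).
$$

The integers $\Delta$ and $v$ have the same parity. So $(\Delta-1)^2+v^2\ge5$ unless $(\Delta,|v|)$ is $(2,0)$ or $(1,1)$. In those two cases, $W_{ji}$ is within $O(1/D)$ of its nominal value, which we call $W^0_{ji}$. Set $W^0_{ji}=0$ for all other pairs. For any $\varepsilon>0$ and sufficiently large $D$,

$$
\sum_{i\neq j}|W_{ji}-W^0_{ji}|\,6^{|t_i-t_j|}\le\varepsilon\quad\text{for all }j.\tag{6}
$$

Writing each point's name for its value $z$, the weights $W^0$ give the ideal equations

$$
\begin{aligned}
s_l&=\sqrt2\,[a_l-b_l]_+,\\
a_l'&=[a_l-\sqrt2s_l]_+,& a_l''&=a_l',& a_{l+1}&=a_l'',\\
b_l'&=b_l+\sqrt2s_l,& b_l''&=b_l'/\sqrt3,& b_{l+1}&=b_l''/\sqrt3,
\end{aligned}\tag{7}
$$

with $a_0=\xi$ and $b_0=1$.

**Part 2. Errors Are Relative to the Local Scale.** Define

$$
E_t=\max\Big\{\tfrac12\,6^{-t},\ \max_i6^{-|t_i-t|}z_i\Big\},
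$$

so that $E_{t'}\le6^{|t'-t|}E_t$. By (6) and the hypothesis on $e_j$, the argument of the positive part at point $j$ differs from its ideal expression by at most $3\varepsilon E_{t_j}$. We claim that, for $t=6l$ and small $\varepsilon$,

$$
E_t=\max\{a_l,b_l\}.\tag{8}
$$

If $E_t=6^{-t}/2$, then $E_0\le1/2$. This contradicts $E_0\ge b_0\ge1-3\varepsilon E_0$. So the maximum is attained by a point $i$. Then $E_{t_i}\le z_i$, and every $j$ with $|t_j-t|<|t_i-t|$ satisfies

$$
z_j\le E_{t_j}\le z_i/6.\tag{9}
$$

Suppose $t_i>t$. The inputs of $i$ in (7) satisfy (9), and their absolute weights sum to less than $3$. Hence $z_i\le(1/2+3\varepsilon)z_i$, which is impossible.

Suppose $t_i<t$. Then $i$ has a successor $j$ in (7), with $t_j\le t$, whose ideal argument is at least $z_i/2$. For a point $i=a_{l'}$ this holds because the ideal arguments of $a'_{l'}$ and $b'_{l'}$ sum to $a_{l'}+b_{l'}$. For the other points it is immediate. Thus $z_j\ge(1-\varepsilon)z_i/2$, contradicting (9). This proves (8).

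**Part 3. Counting Patterns.** By (8), $(a_l,b_l)\ne(0,0)$, so $\rho_l=a_l/b_l\in[0,\infty]$ is continuous in $C$. Also, all errors within stage $l$ are $O(\varepsilon)\max\{a_l,b_l\}$. Consequently $\rho_0=\xi+O(\varepsilon)$, and whenever $\rho_l\le2$,

$$
\rho_{l+1}=T(\rho_l)+O(\varepsilon),\qquad
T(\rho)=\begin{cases}3\rho&\rho\le1,\\ 3(2-\rho)/(2\rho-1)&1\le\rho\le2.\end{cases}
$$

The implied constants are absolute. Let $I_0=[0.25,0.9]$ and $I_1=[1.1,2]$. Choose $\varepsilon$ so small that these errors are below $0.1$, that $\rho_l\in I_0$ forces $s_l=0$, and that $\rho_l\in I_1$ forces $s_l>0$. We have

$$
T(0.25)=0.75,\quad T(0.9)=2.7,\quad T(1.1)=2.25,\quad T(2)=0.
$$

So if $\rho_l$ maps a parameter interval onto $I_0$, then $\rho_{l+1}$ maps a subinterval onto $I_1$. If $\rho_l$ maps it onto $I_1$, then $\rho_{l+1}$ maps subintervals onto each of $I_0$ and $I_1$. Initially, $\rho_0$ covers both.

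By induction, every binary word of length $L$ without two consecutive zeros occurs as $(\mathbf 1\{s_l>0\})_{l<L}$. There are at least $2^{L/2}$ such words. ∎

### C.3 The Coupled Instance

**Part 1. Parameters.** Fix $D\ge\max\{D_0,8\}$, large enough that the off-diagonal kernel values within the chain have row sums at most $1/4$. Let $\gamma$ be as in Lemma 12, and set

$$
r=10\gamma,\qquad q=5r,\qquad M=3r,\qquad \nu_A=e^{1.6r\Lambda},\qquad
L=\Big\lfloor\frac{\Lambda}{72(D^2+\log6)}\Big\rfloor.
$$

Let $g_A^0(C)$ be the path of cluster $A$ alone, and let $C_2$ be the first parameter at which its norm is $\nu_A$. Under Lemma 12(b) this parameter exists, as $q/3>1.6r$. Let $g_B^0$ be the hard-margin solution of cluster $B$ alone, with norm $\nu_B$, and let $C_1=e^{\gamma\Lambda}$.

Apply Lemma 12(d) to $g_A^0(C_2)$ and to $g_B^0$ to choose radii with

$$
r\Lambda\le R_A^2\le1.2r\Lambda,\qquad 0.1\Lambda\le R_B^2\le0.12\Lambda.
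$$

Let $\mathcal E$ be the event that the conclusions of Lemma 12 hold for both clusters, with (d) holding at each relay for its label, and that the relays move by at most $\log K$. By independence, $\mathbb P(\mathcal E)\ge1/4-o(1)$. Let $\mathcal E'$ be the independent event that every chain point moves by at most $D^{-2}$.

In Parts 2 to 5 we work on $\mathcal E\cap\mathcal E'$. There, $e^{\Lambda/3}\le\nu_B\le e^{\gamma\Lambda/2}$, and $g_B^0$ solves cluster $B$ for all $C\ge C_1$, by Lemma 9(c). Also $C_2\ge\nu_A/(2|A|)>C_1$. Define

$$
\zeta=|g_B^0(x_{b_*})|\,\kappa(x_{b_*},x_{b_0}),\qquad
\xi(C)=\alpha_{a_*}(C)\,\kappa(x_{a_*},x_{a_0})/\zeta.
$$

Moving points by $\log K$ changes a squared distance of order $\Lambda$ by $o(\Lambda)$. Hence Lemma 12(c) and (d) give

$$
|g_B^0(x_{b_*})|=\nu_Be^{-R_B^2/2+o(\Lambda)},\qquad
\zeta=\nu_Be^{-R_B^2+o(\Lambda)}\ge e^{\Lambda/5}.\tag{10}
$$

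**Part 2. Geometry.** Projecting nominal positions onto the orthogonal directions $u_A,u_B$ gives the following distances.

- The chain, $b_*$ and cluster $B$ are at least $2R_A$ from the center of $A$.
- The chain is at least $R_B$ from $b_*$, and at least $2R_B$ from the center of $B$.
- The squared distance from $a_*$ is at least $R_A^2+R_B^2$ to $b_*$, and at least $R_A^2+4R_B^2$ to the center of $B$.

Every chain point $j\ne a_0$ has $\langle x_j-x_{a_0},u_A\rangle\le-D(t_j+1)/4$ and $\|x_j-x_{a_0}\|=O(t_j+1)$. Since $x_{a_*}-x_{a_0}=R_A(u_A+o(1))$,

$$
\frac{\kappa(x_{a_*},x_j)}{\kappa(x_{a_*},x_{a_0})}
\le e^{\langle x_j-x_{a_0},\,x_{a_*}-x_{a_0}\rangle}\le e^{-R_A(t_j+1)}.\tag{11}
$$

The same holds with $(b_*,b_0,R_B)$ in place of $(a_*,a_0,R_A)$.

**Part 3. Feedback to the Clusters.** Fix $C\in[C_1,C_2]$ with $\xi(C)\le3$. Then

$$
\alpha_{a_*}\le\zeta e^{R_A^2/2+o(\Lambda)}\le e^{0.7r\Lambda}.\tag{12}
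$$

Let $g_A,g_B$ be the contributions of the clusters to the full solution $f_C$. Let $\mu$ be the largest multiplier among the chain and $b_*$, and set

$$
X=1+\|g_A\|/\nu_A+\|g_B\|/\nu_B.
$$

On the chain, at $b_*$ and on cluster $B$, Lemma 12(c) gives

$$
|g_A|\le X\nu_Ae^{-2R_A^2+o(\Lambda)}\le Xe^{-3\gamma\Lambda}.\tag{13}
$$

By Part 2, the relay $a_*$ contributes at most $3\zeta$ on the chain and at $b_*$. Equation (1) therefore yields

$$
\mu\le1+\mu/2+3\zeta+Xe^{-3\gamma\Lambda}+X\nu_Be^{-R_B^2/2+o(\Lambda)},
$$

and so

$$
\mu\le X\nu_Be^{-R_B^2/2+o(\Lambda)}.\tag{14}
$$

By Lemma 12(a), $\|P_Bg_A\|\le e^{\gamma\Lambda/2}\max_{j\in B}|g_A(x_j)|\le X$. We now apply Lemma 9(d) to each cluster, bounding $\|P_B\phi(x_{a_*})\|$ by Lemma 12(c):

$$
\begin{aligned}
\|g_B-g_B^0\|&\le X+(7L+1)\mu+\alpha_{a_*}e^{-R_A^2/2-2R_B^2+o(\Lambda)}\le X\nu_Be^{-\Lambda/21},\\
\|g_A-g_A^0(C)\|&\le X\nu_B+(7L+1)\mu+\alpha_{a_*}\le X\nu_Ae^{-\Lambda/21}.
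\end{aligned}\tag{15}
$$

Since $\|g_A^0(C)\|\le\nu_A$, we get $X\le3+2Xe^{-\Lambda/21}$, and hence $X\le4$. In particular $\mu<C_1$, so neither $b_*$ nor any chain point is capped.

**Part 4. Inputs to the Chain.** Keep the same $C$. By (10), (15) and Lemma 12(c),

$$
-y_{b_*}g_B(x_{b_*})=(1+o(1))\,|g_B^0(x_{b_*})|.
$$

The other terms in Equation (1) for $b_*$ have total size at most $2+3\zeta+7L\mu e^{-R_B^2/2+o(\Lambda)}$, which is of smaller order by (14). Therefore

$$
\alpha_{b_*}\kappa(x_{b_*},x_{b_0})=(1+o(1))\,\zeta.
$$

Each relay has the opposite label to its nearest chain point. So $a_*$ contributes $\xi$ to $e_{a_0}$, and $b_*$ contributes $1+o(1)$ to $e_{b_0}$. By (11), all their other contributions to any $e_j$ are $o(6^{-t_j})$, uniformly in $j$.

For the remaining terms, Part 2, Lemma 12(c), (10) and (13) give

$$
\frac{1+|g_A(x_j)|+|g_B(x_j)|}{\zeta}
\le\frac{2+\nu_Be^{-2R_B^2+o(\Lambda)}}{\zeta}\le e^{-\Lambda/11}.
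$$

Our choice of $L$ ensures $(6e^{D^2})^{t_j}\le e^{\Lambda/12}$. Hence $|e_j-\iota_j|\le\varepsilon6^{-t_j}$ for large $K$.

**Part 5. The Sweep.** At $C_1$ we have $\alpha_{a_*}\le2e^{\gamma\Lambda}$, while $R_A^2/2\ge5\gamma\Lambda$. So $\xi(C_1)=o(1)$.

Suppose that $\xi(C_2)\le3$. By (15) and Lemma 12(c) and (d), at $C_2$,

$$
-y_{a_*}g_A(x_{a_*})\ge\nu_Ae^{-R_A^2/2-o(\Lambda)}\ge e^{r\Lambda-o(\Lambda)}.
$$

The other examples contribute at most $\|g_B\|+(7L+1)\mu\le e^{\gamma\Lambda}$ at $a_*$, and the cap is at least $C_2\ge e^{r\Lambda}$. Equation (1) then gives $\alpha_{a_*}\ge e^{r\Lambda-o(\Lambda)}$, contradicting (12).

So $\xi$ first reaches $3$ at some $C_3\in(C_1,C_2)$. The Robust Folding Lemma 13 applies on $[C_1,C_3]$ and gives $S\ge2^{L/2}$. All these sets occur below $C_2\le e^{\gamma q\Lambda}$, which justifies the statement in Section 4.

**Part 6. Size and Probability.** Take $K=\lfloor c'n^{1/d}\rfloor$ for a small $c'=c'(d)>0$. As $d\ge2$ and $\sigma\ge e^{-\sqrt n}$, we have $\Lambda\le2c'n$. The instance has $O_d(K^d+\Lambda)\le n$ points, and $L=\Omega_d(n^{1/d}\log(n/\sigma))$.

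If $\sigma\le c/\sqrt{\log n}$ with $c$ small, then $\mathbb P(\mathcal E')=1-o(1)$, so $\mathbb P(\mathcal E\cap\mathcal E')\ge1/5$. If only $\sigma\le c$, each chain point moves by at most $D^{-2}$ with probability at least $2^{-1/28}$. Then $\mathbb P(\mathcal E')\ge2^{-L/4}$, and $\mathbb E[S]\ge2^{L/4}/5$. The statements for $N$ follow from $N\ge S/2$ after decreasing $c$. ∎

## D Upper Bound – Proof of Theorem 5

Let $k$ and $\Gamma$ be as in the theorem, and set $\bar C=\Gamma^{16k}$. By Lemmas 9(c) and 11, the path is constant beyond $\bar C$ except with probability $2n/\Gamma$.

### D.1 Distance to the Margin

**Lemma 14 (No Flat Margins).** Let $f$ be a fixed linear combination of at most $n$ kernel functions, with $\|f\|\le\Gamma^{17k}$. For $y\in\{\pm1\}$ and $x\sim\mathcal N(\bar x,\sigma^2I)$,

$$
\mathbb P\big(|f(x)-y|\le\Gamma^{-72k}\big)\le2/\Gamma.
$$

*Proof.* Fix $x_0$, and let $G\sim\mathcal N(0,I_d)$. For suitable coefficients $c_i$ and at most $n$ vectors $v_i$,

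$$
F(u):=e^{\|u\|^2/2}\big(f(x_0+u)-y\big)=\sum_ic_ie^{u^Tv_i}-y\,\mathbb E\big[e^{u^TG}\big].
$$

Choose $p$ of degree at most $k$ that vanishes at every $v_i$, normalized by $\mathbb E[p(G)^2]=1$. Applying the differential operator $p(\partial)^2$ gives

$$
p(\partial)^2F(0)=\sum_ic_ip(v_i)^2-y\,\mathbb E[p(G)^2]=-y.\tag{16}
$$

The absolute coefficients of the orthonormal Hermite polynomial of index $\tau$ sum to at most $\sqrt{\tau!}$. By Cauchy–Schwarz, those of $p$ sum to at most $(k+d)^{k/2}$, and so those of $p^2$ sum to at most $(k+d)^k$. By (16), $F$ has a Taylor coefficient of degree at most $2k$ and of size at least

$$
(k+d)^{-k}/(2k)!\ge\Gamma^{-3k}.
$$

Let $F_J$ be the Taylor polynomial of degree $J=30k$. Then $|F_J(\Gamma^{-4}\,\cdot)|_{\max}\ge\Gamma^{-11k}$. With $u=\Gamma^{-4}V$, Lemma 10 gives $|F_J(u)|\ge\Gamma^{-71k}$ except with probability $1/\Gamma$.

Since $\|u\|\le\Gamma^{-3}$, Equation (2) and the series of $e^{\|u\|^2/2}$ give

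$$
|F(u)-F_J(u)|\le(\|f\|+1)\|u\|^{J+1}\le\Gamma^{-73k}.
$$

Outside the exceptional event, it follows that $|f(x_0+u)-y|>\Gamma^{-72k}$. Equation (3) completes the proof. ∎

### D.2 Support Vector Sets

Condition on the weights. Cover $(0,\bar C]$ by at most $2\Gamma^{89k}$ subintervals of length at most $\Gamma^{-73k}$. Fix one of them, and a point $C_0$ in it. Let $f^{-Z}_C$ be the solution of (P) with the examples in $Z$ removed.

Suppose the support vector sets on this interval shatter $Z$. At some $C'$ in the interval, no point of $Z$ is a support vector. Thus $f_{C'}=f^{-Z}_{C'}$, and $y_jf_{C'}(x_j)\ge1$ for $j\in Z$. Each $j\in Z$ is also a support vector somewhere in the interval, and there its margin is at most one. Applying Lemma 9(a) to both paths gives

$$
|f^{-Z}_{C_0}(x_j)-y_j|\le4n\Gamma^{-73k}\le\Gamma^{-72k}\quad\text{for all }j\in Z.
$$

The function $f^{-Z}_{C_0}$ does not depend on the inputs in $Z$, and its norm is at most $2n\bar C\le\Gamma^{17k}$. Given the other inputs, these $|Z|$ events are independent. By Lemma 14, $Z$ is shattered with probability at most $(2/\Gamma)^{|Z|}$.

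By Lemma 7(a), the expected number of support vector sets on the interval is at most

$$
\sum_Z(2/\Gamma)^{|Z|}=(1+2/\Gamma)^n\le2.
$$

The expected number on $(0,\bar C]$ is therefore at most $4\Gamma^{89k}$. Markov's inequality gives $S\le\Gamma^{90k}$, except with total probability $(2n+4)/\Gamma\le\delta$. This proves (a).

### D.3 Linear Pieces

Condition instead on inputs with $n/\lambda\le\bar C$. We bound the number $U$ of capped sets. All examples are capped for $C<1/(2n)$, and none is capped for $C>\bar C$. Cover the remaining range by at most $2\Gamma^{35k}$ subintervals of length at most $\ell=\Gamma^{-19k}$, and fix one of them with a point $C_0$.

Let $\alpha^Z$ solve (D) with the upper bounds on $Z$ removed. It does not depend on the weights in $Z$. By Lemma 9(a) and $\lambda^{-1/2}\le\bar C$, both $\alpha$ and $\alpha^Z$ are $2n\bar C$-Lipschitz.

Suppose the capped sets on the interval shatter $Z$. At some parameter no point of $Z$ is capped, and there $\alpha=\alpha^Z$. Each $j\in Z$ is capped at some other parameter. Hence

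$$
|\alpha_j^Z(C_0)-C_0w_j|\le6n\bar C\ell\quad\text{for all }j\in Z.
$$

Since $C_0\ge1/(2n)$, this has probability at most $(24n^2\bar C\ell/\sigma)^{|Z|}\le n^{-|Z|}$. Lemma 7(a) gives $\mathbb E[U]\le2+2e\,\Gamma^{35k}\le8\Gamma^{35k}$, so $U\le\Gamma^{36k}$ except with probability $8/\Gamma$.

Together with part (a) and Lemma 9(b), this yields $N\le SU\le\Gamma^{126k}$, except with total probability $(2n+12)/\Gamma\le\delta$. This proves (b). ∎
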